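\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Federated Learning with Differential Privacy: The Minimax Cost of Non-Convexity under the Polyak--{\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei et al.\ bounded the loss of federated learning (FL) with $(\epsilon,\delta)$-differential privacy (DP) for smooth convex objectives satisfying the Polyak--{\L}ojasiewicz (PL) condition. Later work removed convexity, but left a gap of the condition number between the upper and lower bounds. We close this gap, up to logarithmic factors, when all uploads can be observed. Let $N$ clients hold $m$ records each, let the model have dimension $d$, and put $\alpha^2=d/(Nm^2\epsilon^2)$. For $\beta$-Lipschitz losses with PL constant $l$, condition number $\kappa$ and curvature at least $-\nu$, the minimax excess loss is
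\[
\frac{\beta^2}{l}\min\Big\{1,\ \alpha^2+\min\Big\{\frac{\nu}{l}\alpha^2,\ \kappa^2\alpha^4\Big\}\Big\},
\]
provided that $N$ and $d$ are at least polylogarithmic and $\delta$ is polynomially small. The main contribution is the lower bound. It holds for fully interactive protocols with arbitrary messages and unlimited computation, and it shows that PL objectives can be harder than strongly convex ones by a factor of nearly $\kappa$. The rate is attained in $\widetilde O(\kappa)$ rounds without any bound on client dissimilarity. If enough uploads escape observation, masking replaces $\alpha^2$ by $\alpha^2/N$, which is optimal in the convex setting of Wei et al.
\end{abstract}

\section{Introduction}
In federated learning (FL), clients train a common model while their records stay on their own devices. The exchanged messages can nevertheless reveal those records, so they are randomized to ensure differential privacy (DP). The basic quantitative question is how much accuracy this costs.

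Wei et al.~\cite{wei} studied the question for an eavesdropper who sees all $T$ broadcasts of the server and $L\le T$ uploads of each client. They assumed convex, Lipschitz and smooth losses, the Polyak--{\L}ojasiewicz (PL) condition, and bounded divergence between local gradients. Their main result, \cite[Theorem~2]{wei}, bounds the excess loss of noising before model aggregation FL (NbAFL) by
\begin{equation}\label{eq:wei}
P^T\Theta+\big(\kappa_1T/\epsilon+\kappa_0T^2/\epsilon^2\big)(1-P^T).
\end{equation}
Here $\Theta$ is the initial gap, and $P,\kappa_0,\kappa_1$ depend on the loss and the divergence. The proof was questioned in~\cite{talaei}, and we do not rely on it.

Sharper bounds are now known. We state them in units of $\beta^2/l$, with $\alpha^2=d/(Nm^2\epsilon^2)$; the central model of DP corresponds to $N=1$. For strongly convex losses the optimal rate is $\alpha^2$ up to logarithms~\cite{bst,lr}, and the work in~\cite{ald} treats convex losses with a growth condition. Private gradient descent under the PL condition alone was analyzed in~\cite{wyx}. For FL without a trusted server, the best PL bound we know is $\widetilde O(\kappa\alpha^2)$, due to Lowy, Ghafelebashi and Razaviyayn~\cite{lgr}, who note that it exceeds the strongly convex lower bound by $\widetilde O(\kappa)$. In the central model, Menart et al.~\cite{menart} obtained $\widetilde O((1+\nu/l)\alpha^2)$ for $\nu$-weakly convex objectives. Lowy, Ullman and Wright~\cite{luw} obtained the optimal gradient norm for PL objectives when $\kappa\alpha\lesssim1$. The lower bounds in these works come from convex instances and do not involve $\kappa$. Lower bounds that do involve $\kappa$ are known for gradient oracles~\cite{yue,masiha}, but they do not constrain a client who can compute any function of its data.

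In this paper we determine the dependence on $\kappa$ and $\nu$. Define
\begin{equation}\label{eq:rate}
\mathcal R(x)=\min\big\{1,\ x+\min\{\nu x/l,\ \kappa^2x^2\}\big\}.
\end{equation}
Our results are the following.
1) For $L=T$, every private protocol has worst-case excess loss $\widetilde\Omega(\mathcal R(\alpha^2))$ (Theorem~\ref{thm:lower}). To our knowledge, this is the first separation of PL from strongly convex objectives for unrestricted private protocols.
2) One noisy gradient method attains $\widetilde O(\mathcal R(\alpha^2))$ (Theorem~\ref{thm:upper}). This improves the bound of~\cite{lgr} by a factor of up to $\kappa$.
3) If $T-L$ exceeds $\widetilde O(\kappa)$, uploads can be protected without noise, and the loss falls to $\widetilde O(\mathcal R(\alpha^2/N))$.

The upper bounds combine known tools: recursive momentum~\cite{storm}, noise scaled to gradient differences~\cite{arora,tran}, the Moreau envelope~\cite{dd}, and secret sharing for a partly tapped channel~\cite{shamir,ow}. The lower bound requires a new construction. It draws on the chains of hidden directions in~\cite{carmon}, multiscale embeddings of trees~\cite{bourgain}, the alternation of pointer chasing~\cite{nw}, the difficulty of communicating a spiked tensor~\cite{dh}, and Fisher information bounds for private transcripts~\cite{ccv,bco}.

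Section~\ref{sec:pre} sets up the model. Section~\ref{sec:alg} gives the algorithm and its privacy guarantee, and Section~\ref{sec:conv} analyzes its convergence. Section~\ref{sec:lower} develops the lower bound, and Section~\ref{sec:concl} concludes. The proofs are in the appendices. Table~\ref{tab} lists the main symbols.

\begin{table}[h]\centering
\caption{Main Notation}\label{tab}
\begin{tabular}{ll}\hline
$N,\ m,\ d$ & Number of clients, records per client, model dimension\\
$T,\ L$ & Number of rounds, exposed uploads per client\\
$\beta,\ \rho,\ l,\ \nu$ & Lipschitz, smoothness, PL and weak convexity constants\\
$\kappa,\ \alpha^2$ & $\rho/l$ and $d/(Nm^2\epsilon^2)$\\
$\Delta(w)$ & Excess loss $F(w)-\min_\W F$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}
\subsection{Federated Learning}
Client $i$ holds records $z_{i1},\dots,z_{im}$. On a closed convex set $\W\subseteq\R^d$, the local and global losses are
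\[
F_i(w)=\frac1m\sum_{j=1}^mf(w;z_{ij}),\qquad F(w)=\frac1N\sum_{i=1}^NF_i(w).
\]
Let $\mathcal N_\W(w)$ be the normal cone of $\W$ at $w$. The \emph{slope} of $F$ is $|\partial F|(w)=\operatorname{dist}(0,\nabla F(w)+\mathcal N_\W(w))$. It equals $\|\nabla F(w)\|$ in the interior, and it is at least the rate of descent in every feasible unit direction.

\begin{assumption}\label{ass}
For $\beta>0$, $0<l\le\rho$ and $0\le\nu\le\rho$, the following hold on $\W$.
\begin{enumerate}
\item $\|\nabla f(w;z)\|\le\beta$ for every record $z$.
\item $\nabla f(\cdot;z)$ is $\rho$-Lipschitz for every record $z$.
\item $F$ attains its minimum and is PL with constant $l$, that is, $2l\Delta(w)\le|\partial F|(w)^2$.
\item $F(w)+\frac\nu2\|w\|^2$ is convex.
\end{enumerate}
\end{assumption}

The convex setting of~\cite{wei} is $\nu=0$. For $\nu=\rho$, item 4 follows from item 2. We allow a constraint set because Lipschitz continuity and the PL condition on all of $\R^d$ are degenerate in combination; see~\cite{lgr}, whose proximal PL condition implies item 3. Items 1 and 3 give $\Delta\le\beta^2/(2l)$.

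\subsection{Threat Model}
In each of $T$ rounds, every client uploads a message and the server then broadcasts one. An initial broadcast is also allowed. A message may be any measurable function of what its sender holds, has received, and has drawn at random. The random seeds of the parties are independent. The last broadcast contains the output $\widehat w\in\W$.

As in~\cite{wei}, the server is honest, and the adversary sees all broadcasts and the uploads of each client in some fixed set of at most $L$ rounds. When $L=T$, the whole transcript is public and trusting the server is of no use.

\subsection{Differential Privacy}
\begin{definition}
A protocol has \emph{global $(\epsilon,\delta)$-DP} if, for every choice of exposed rounds, the adversary's view $Y$ satisfies $\Pr_{\mathcal D}[Y\in S]\le e^\epsilon\Pr_{\mathcal D'}[Y\in S]+\delta$ for all events $S$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.
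\end{definition}

Privacy is required on all datasets, and accuracy only on those satisfying Assumption~\ref{ass}. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. We use the following published facts.
\begin{itemize}
\item[(F1)] Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $s$ is $s^2/(2\sigma^2)$-zero-concentrated DP. These parameters add under adaptive composition, and a total of $\varrho$ implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP~\cite{bs}.
\item[(F2)] For the standard Gaussian measure $\mathsf g$ and any $\mathsf p\ll\mathsf g$, we have $W_2^2(\mathsf p,\mathsf g)\le2\,\mathrm{KL}(\mathsf p\|\mathsf g)\le\int\|\nabla\ln\frac{d\mathsf p}{d\mathsf g}\|^2d\mathsf p$~\cite{bgl}.
\item[(F3)] For the uniform measure $\mathsf u$ on the unit sphere of $\R^n$, $n\ge4$, we have $\mathrm{KL}(\mathsf p\|\mathsf u)\le\frac1n\int\|\nabla\ln\frac{d\mathsf p}{d\mathsf u}\|^2d\mathsf p$~\cite{bgl}. Also, $\mathsf u\{v:\ip vy>1/2\}\le e^{-n/8}$ whenever $\|y\|\le1$~\cite{ball}.
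\item[(F4)] For any event $E$, $\mathrm{KL}(P\|Q)\ge P(E)\ln(1/Q(E))-\ln2$. This is data processing applied to the indicator of $E$.
\end{itemize}

\section{Federated Learning with Differential Privacy}\label{sec:alg}
\subsection{Proposed Algorithm}
The algorithm has an even number $R$ of steps and a momentum parameter $\theta\in(0,1]$. Set $\sigma^2=16R\ln(1/\delta)/(m\epsilon)^2$, $w_{-1}=w_0\in\W$ and $g_{-1}=0$. For $t=0,\dots,R-1$, it proceeds as follows.
\begin{itemize}
\item \textbf{Step 1} (local computation). Client $i$ forms $u_{i,t}=\nabla F_i(w_t)-(1-\theta)\nabla F_i(w_{t-1})$. Each record contributes a vector of norm at most $c_t=\theta\beta+\rho\|w_t-w_{t-1}\|$ to this average.
\item \textbf{Step 2} (private aggregation). The server obtains $\frac1N\sum_iu_{i,t}+n_t$, where $n_t$ is the Gaussian noise of one of the two modes below.
\item \textbf{Step 3} (update). The server sets $g_t=(1-\theta)g_{t-1}+\frac1N\sum_iu_{i,t}+n_t$ and broadcasts $w_{t+1}=\operatorname{Proj}_\W(w_t-g_t/(2\rho))$.
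\end{itemize}
The output $\widehat w$ is drawn uniformly from $w_{R/2},\dots,w_{R-1}$.

\subsection{Global Differential Privacy}
In the \emph{local mode}, which needs $T\ge R$, client $i$ uploads $u_{i,t}+\mathcal N(0,\sigma^2c_t^2I)$ and the server averages the uploads.

In the \emph{masked mode}, which needs $T\ge L+R$, client $i$ draws independent uniform keys $r_{i,0},\dots,r_{i,L-1}$ in $(\R/\mathbb Z)^d$. Its mask for round $k$ is $\sum_{j<L}\binom{k-1}{j}r_{i,j}\bmod1$. In the first $L$ rounds it uploads the mask alone. In round $L+t+1$ it uploads the mask plus $u_{i,t}/(3c_t)$, modulo $1$. The server removes the masks, averages the vectors $u_{i,t}$, and adds $\mathcal N(0,\sigma^2c_t^2I/N^2)$.

\begin{theorem}[Privacy]\label{thm:priv}
Both modes have global $(\epsilon,\delta)$-DP, the local mode even for $L=T$. Given the past, $n_t$ has mean zero and $\E\|n_t\|^2=Vc_t^2$, where $V=16R\bar\alpha^2$ and
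\[
\bar\alpha^2=\alpha^2\ln(1/\delta)\ \text{ (local mode)},\qquad\bar\alpha^2=\alpha^2\ln(1/\delta)/N\ \text{ (masked mode)}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:priv}.\end{IEEEproof}

\section{Convergence Analysis}\label{sec:conv}
\begin{theorem}[Convergence upper bound]\label{thm:upper}
Let Assumption~\ref{ass} hold and let $R\ge16\kappa$. Then
\[
\E\Delta(\widehat w)=O\Big(\frac{\beta^2}{l}\Big)\cdot
\begin{cases}
e^{-R/(40\kappa)}+(1+\nu/l)V/\kappa&\text{if }\theta=1,\\
e^{-R/(40\kappa)}+V/\kappa+V^2&\text{if }\theta=\max\{1/\kappa,16V\}\le1.
\end{cases}
\]
In particular, let $\Lambda_0=\ln(e+\bar\alpha^{-2})$ and $R=2\lceil20\kappa\Lambda_0\rceil$. The better choice of $\theta$ gives
\[
\E\Delta(\widehat w)=O\big((\beta^2/l)\,\mathcal R(\bar\alpha^2\Lambda_0)\big).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\begin{remark}
Unlike~\eqref{eq:wei}, this bound needs neither convexity nor bounded divergence, and it has no term of first order in $1/\epsilon$. In the masked mode, the $L$ exposures cost $L$ extra rounds and no accuracy.
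\end{remark}

\section{A Lower Bound for Arbitrary Protocols}\label{sec:lower}
Put $X=10Nmd\kappa/\epsilon$ and $\Lambda=\ln X$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There is a universal constant $C$ with the following property. Suppose that
\[
N\ge\Lambda^C,\qquad d\ge\Lambda^C\ln(2T),\qquad\delta\le X^{-C},\qquad L=T.
\]
Then there are a compact convex set $\W\subset\R^d$ and a loss $f$ such that every protocol with global $(\epsilon,\delta)$-DP has
\[
\E\Delta(\widehat w)\ge\frac{\beta^2}{l\Lambda^C}\,\mathcal R(\alpha^2)
\]
on some dataset satisfying Assumption~\ref{ass}. For every $L\le T$, the same holds with $\Omega((\beta^2/l)\min\{1,\alpha^2/N\})$ on the right-hand side.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}, which uses Lemmas~\ref{lem:land}--\ref{lem:info} below.\end{IEEEproof}

\begin{remark}
For $L=T\ge R$ and $\ln(1/\delta)=O(\Lambda)$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to a power of $\Lambda$. For general smooth losses ($\nu=\rho$), the rate is $\alpha^2$ for $\alpha\le\kappa^{-1}$, then $\kappa^2\alpha^4$ for $\kappa^{-1}\le\alpha\le\kappa^{-1/2}$, and then $1$. For any $\nu$, nontrivial learning begins at $Nm^2\epsilon^2\approx d(1+\nu/l)$. Local training and client scheduling cannot improve these rates by more than logarithmic factors.
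\end{remark}

\begin{remark}
For $T\ge L+R$, the bounds match at $\min\{1,\alpha^2/N\}$ when $\nu=O(l)$ or $\kappa\alpha\le\sqrt N$. This includes the convex setting of~\cite{wei}. We do not claim that the masked mode is optimal outside this range.
\end{remark}

The proof hides about $2^J$ directions in a PL function. The minimizer reveals only the last of them, but the clients cannot locate it without disclosing the earlier ones. An ordinary chain of this length has a polynomially large Lipschitz constant, which would force too much signal into each record. We avoid this by arranging the chain over $J+1$ scales.

\subsection{A PL Landscape with Hidden Directions}
Take a complete binary tree with leaves at height $0$ and root at height $J\ge1$. Number its nodes $1,\dots,M$ in post-order, where $M=2^{J+1}-1$. The root counts as a left child, and $j(u)$ denotes the height of $u$. Let $\Sigma_u$ consist of $u$ and the left siblings of $u$ and of its ancestors, where these exist, and let $\Sigma_0=\emptyset$. Then $|\Sigma_u|\le J+1$ and
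\begin{equation}\label{eq:stack}
\Sigma_{u-1}=\begin{cases}\Sigma_u\setminus\{u\}&\text{if $u$ is a leaf},\\(\Sigma_u\setminus\{u\})\cup\{\text{the two children of }u\}&\text{otherwise}.\end{cases}
\end{equation}

Each height $j$ has a \emph{switch} $b_j\in[0,1]$ and two \emph{registers} $y_{j,0},y_{j,1}$ in the unit ball of $\R^n$. The model is $w=(2^jb_j,2^jy_{j,0},2^jy_{j,1})_{j=0}^J$. It ranges over a product set $\W_0$ of diameter at most $4\cdot2^J$. We write $y_u=y_{j(u),0}$ for a left child and $y_u=y_{j(u),1}$ for a right child, so many nodes share a register.

Give a left child at height $j$ the factor $1-b_j$, and a right child the factor $b_j$. Let $W_u$ be the product of these factors over $u$ and its ancestors, and let $W_u^+$ be the product over its proper ancestors.

Fix an integer $p$ with $(3/4)^p\le\zeta:=1/(16(J+1))$, and put $q=(J+1)p+1$. For $y\in\R^n$, write $\hat y=(1,y)/\sqrt2$. Unit vectors $v_1,\dots,v_{M+1}\in\R^n$ define the tensors
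\[
U_s=\Big(\bigotimes_{k\in\Sigma_{s-1}}\hat v_k^{\otimes p}\Big)\otimes\hat v_s,\qquad1\le s\le M+1,
\]
which have order at most $q$. For a tensor, $\|\cdot\|_*$ is the supremum of its inner products with tensor products of unit vectors. For a family of tensors, it is the maximum over the family. Given any family $Z=(Z_s)$ with the same shapes as $U=(U_s)$, define
\[
H_u=\Big\langle Z_u,\bigotimes_{k\in\Sigma_{u-1}}\hat y_k^{\otimes p}\otimes\hat y_u\Big\rangle,\qquad
C_u=2\Big\langle Z_{u+1},\bigotimes_{k\in\Sigma_u}\hat y_k^{\otimes p}\otimes\hat0\Big\rangle .
\]
With $B_j=(4j+6)2^j$, the landscape is
\begin{equation}\label{eq:G}
G_Z(w)=\sum_{j=0}^J2^jb_j-\sum_{u=1}^M2^{j(u)}W_uH_u-\sum_{u\text{ left}}W_u^+\big(2^{j(u)}+B_{j(u)}b_{j(u)}\big)C_u .
\end{equation}
It is affine in $Z$. For $Z=U$, the term $H_u$ pulls $y_u$ toward $v_u$ once the nodes in $\Sigma_{u-1}$ have been found. The term $C_u$ then turns the switch toward the next subtree.

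\begin{lemma}[Landscape]\label{lem:land}
There is $\Gamma_0=q^{O(1)}$ such that the following hold on $\W_0$.
\begin{enumerate}
\item The gradient and Hessian of $G_Z$ have norm at most $\Gamma_0(1+\|Z\|_*)$.
\item If $\|Z-U\|_*\le1/\Gamma_0$, then $G_Z$ is PL with constant $1/(\Gamma_02^J)$. Moreover, $G_Z(w)-\min G_Z\ge2^J$ whenever $\ip{v_M}{y_M}\le1/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:land}.\end{IEEEproof}

\subsection{Information in a Private Transcript}
Order the messages, let $t_*\le(N+2)T$ be their number, and let $\Pi_t$ denote the first $t$ of them. Write $\Pi=\Pi_{t_*}$. Given means $x_i\in\R^{D'}$ and $\omega\in(0,1]$, draw the records independently as follows. With probability $\omega$, the record $z_{ij}$ is \emph{informative} and equals $x_i+\xi_{ij}$, where $\xi_{ij}$ is standard Gaussian. Otherwise it is a null symbol $\bot$.

\begin{lemma}[Fisher information]\label{lem:fisher}
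Suppose that $\Pi$ is $(\epsilon,\delta)$-DP and $3\delta D'^2\le(\omega\epsilon)^4$. Put $\I=16\omega^2m^2\epsilon^2$.
\begin{enumerate}
\item Relative to its law at $x=0$, $\Pi_t$ has density $\prod_i\ell_{i,t}(x_i)$. The positive smooth function $\ell_{i,t}$ is determined by $\Pi_t$ and changes only when client $i$ speaks. For every $x$, $\E\|\nabla\ln\ell_{i,t}(x_i)\|^2\le\I$.
\item Let $v=(v_u)$ consist of independent uniform unit vectors in $\R^n$, $n\ge4$. Let $x_i=h_i(v)$ for all $i$, or $x_i=h_i(v)+\mu_i$ for all $i$, with independent standard Gaussian $\mu_i$. If each $h_i$ is smooth and its derivative in $(v_u)_{u\in\mathcal S}$ has operator norm at most $\Upsilon$, then
\[
\sum_{u\in\mathcal S}I(v_u;\Pi,v_{\ne u})\le N\Upsilon^2\I/n .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:fisher}.\end{IEEEproof}

\subsection{Hiding the Landscape among the Clients}
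Assume the hypotheses of Theorem~\ref{thm:lower} with $C$ large, which also makes $X$ large. Fix $J$ and $\omega$ with $2\le2^J\le\kappa$ and $1/X\le\omega\epsilon\le\epsilon$. Set
\[
p=\lceil14\Lambda\rceil,\quad\gamma=(3/4)^p,\quad n=\Big\lfloor\frac d{3J+3}\Big\rfloor,\quad a=\frac{\sqrt n}8,\quad D=\lceil X^{10}\rceil .
\]
Then $\W_0$ embeds in $\R^d$, $q=O(\Lambda^2)$, $\gamma\le X^{-4}$, and
\begin{equation}\label{eq:n}
n\ge d/(4J+4)\ge1000\ln\big(X(t_*+1)\big).
\end{equation}
Fix linear maps $A_s$ from the space of $U_s$ to $\R^D$ such that
\begin{equation}\label{eq:jl}
|\ip{A_sY}{A_sY'}-\ip Y{Y'}|\le\gamma\quad\text{for all tensor products $Y,Y'$ of unit vectors.}
\end{equation}
Their existence is shown in Appendix~\ref{app:data}. They keep the dimension of a record polynomial, so that a polynomially small $\delta$ suffices.

Draw $v_1,\dots,v_{M+1}$ independently and uniformly. The mean $x_i=h_i(v)+\mu_i$ consists of $M+1$ blocks of length $D$. Block $s$ of $h_i(v)$ is $aA_sU_s$ if $i\equiv s\pmod2$, and is zero otherwise. The noise $\mu_i$ is common to all informative records of client $i$, so that client cannot average it away. Since $D'=(M+1)D\le X^{11}$, Lemma~\ref{lem:fisher} applies.

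\begin{lemma}[The data realize the landscape]\label{lem:data}
There are $\Gamma=\Lambda^{O(1)}$, independent of $J$ and $\omega$, and a loss $g(w;z)$ on $\W_0$ whose gradient and Hessian have norm at most $\Gamma$, with the following property. If $\min\{N,\omega mN\}\ge\Gamma$, then with probability at least $0.9$ the average of $g$ over all records is $\hat\omega G$, where $\omega/2\le\hat\omega\le2\omega$ and
\begin{enumerate}
\item $G$ has Hessian norm at most $\Gamma$ and is PL with constant $1/(\Gamma2^J)$;
\item $G(w)-\min G\ge2^J$ whenever $\ip{v_M}{y_M}\le1/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:data}.\end{IEEEproof}

\begin{lemma}[Cost of finding the last direction]\label{lem:info}
Suppose that an $(\epsilon,\delta)$-DP transcript determines a vector $y$ with $\|y\|\le1$ and $\Pr[\ip{v_M}y>1/2]\ge1/2$. Then $2^J\alpha^2\le200q^3\omega^2$.
\end{lemma}
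\begin{IEEEproof}See Appendix~\ref{app:info}.\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
We have determined, up to logarithmic factors, the excess loss of private FL for smooth PL objectives when every message is observed. Non-convexity is free while $\kappa\alpha\lesssim1$. Beyond that point it has a polynomial cost that no protocol avoids. With enough unobserved uploads, masking yields the optimal central rate for convex objectives. The exact logarithms, the case of very few clients, and the optimal non-convex rate with unobserved uploads are not settled here.

\appendices
\section{Proof of Theorem~\ref{thm:priv}}\label{app:priv}
Given the earlier broadcasts, $u_{i,t}$ has sensitivity $2c_t/m$ and $\frac1N\sum_iu_{i,t}$ has sensitivity $2c_t/(Nm)$. In either mode, (F1) gives the total $\varrho=2R/(m\sigma)^2=\epsilon^2/(8\ln(1/\delta))$, and $\varrho+2\sqrt{\varrho\ln(1/\delta)}\le\epsilon$. This protects the whole transcript in the local mode and the broadcasts in the masked mode. The variance formulas follow by substitution.

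It remains to examine the masks. For rounds $k=1,\dots,L$, the matrix $\big(\binom{k-1}j\big)_{k,j}$ is unitriangular, so the server recovers the keys. It then recovers $u_{i,t}/(3c_t)\in[-1/3,1/3]^d$ exactly. Hence neither these vectors nor the broadcasts depend on the keys.

For any $L$ distinct rounds, the same integer matrix is nonsingular, because a nonzero polynomial of degree below $L$ cannot have $L$ roots. It therefore defines a surjective homomorphism of the torus, which preserves the uniform law. Thus the exposed uploads are uniform and independent of the data and the broadcasts.\hfill$\square$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $d_t=w_{t+1}-w_t$, $e_t=g_t-\nabla F(w_t)$ and $\Delta_t=\Delta(w_t)$.

\emph{The case $\theta=\max\{1/\kappa,16V\}\le1$.} The projection gives $-g_t-2\rho d_t\in\mathcal N_\W(w_{t+1})$. Hence $\ip{g_t}{d_t}\le-2\rho\|d_t\|^2$ and $|\partial F|(w_{t+1})\le3\rho\|d_t\|+\|e_t\|$. Smoothness and the PL condition yield, respectively,
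\[
\Delta_{t+1}\le\Delta_t-\rho\|d_t\|^2+\|e_t\|^2/(2\rho),\qquad l\Delta_{t+1}\le9\rho^2\|d_t\|^2+\|e_t\|^2 .
\]
With $c=1/(18\kappa)$, these combine to
\[
(1+c)\Delta_{t+1}\le\Delta_t-\tfrac\rho2\|d_t\|^2+\|e_t\|^2/\rho .
\]
Since $e_{t+1}=(1-\theta)e_t+n_{t+1}$, we also have
\[
\E\|e_{t+1}\|^2\le(1-\theta)\E\|e_t\|^2+2V\big(\theta^2\beta^2+\rho^2\E\|d_t\|^2\big).
\]
Let $\Psi_t=\E\Delta_t+\frac2{\theta\rho}\E\|e_t\|^2$. Using $(1+c)(1-\theta)\le1-\theta/2$ and $\theta\ge16V$, we obtain
\[
(1+c)\Psi_{t+1}\le\Psi_t+8V\theta\beta^2/\rho .
\]
Moreover, $\E\|e_0\|^2\le2\beta^2$, so $\Psi_0\le5\beta^2/l$. Therefore $\E\Delta_t\le(\beta^2/l)(5e^{-t/(19\kappa)}+144V\theta)$, which proves this case.

\emph{The case $\theta=1$.} Replace $c_t$ by $\beta$ in the algorithm, which is the valid per-record bound in this case. Theorem~\ref{thm:priv} is unaffected, and $\E\|n_t\|^2=V\beta^2$. Put $\eta=1/(2\rho)$, $\lambda=2\nu+l$ and
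\[
\mathcal E(w)=\min_{x\in\W}\big\{\Delta(x)+\tfrac\lambda2\|x-w\|^2\big\}\le\Delta(w).
\]
Let $x$ attain the minimum for $w=w_t$, and let $r=\|x-w_t\|$. Then $|\partial F|(x)\le\lambda r$, so the PL condition gives $\mathcal E(w_t)\le\lambda^2r^2/l$. The projection satisfies
\[
2\eta\ip{g_t}{w_{t+1}-x}\le r^2-\|w_{t+1}-x\|^2-\|d_t\|^2 .
\]
Combine this with smoothness, weak convexity and $-\ip{n_t}{d_t}\le\eta\|n_t\|^2+\frac\rho2\|d_t\|^2$. Conditionally on the past,
\[
\E\Big[\Delta_{t+1}+\frac{\|w_{t+1}-x\|^2}{2\eta}\Big]\le\Delta(x)+\frac\nu2r^2+\frac{r^2}{2\eta}+\eta V\beta^2 .
\]
Next,
\[
\Delta(x)+\tfrac\nu2r^2\le\mathcal E(w_t)-\tfrac\lambda4r^2\le\big(1-\tfrac l{4\lambda}\big)\Delta_t .
\]
Multiply the preceding conditional inequality by $\lambda\eta$ and add $\Delta(x)$. For $\Psi_t=\E[\mathcal E(w_t)+\lambda\eta\Delta_t]$, this gives
\begin{equation}\label{eq:rec}
\Psi_{t+1}\le\Psi_t-\E\Delta_t/(8\kappa)+\lambda V\beta^2/(4\rho^2).
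\end{equation}
As $\Psi_t\le\frac52\E\Delta_t$, it follows that
\[
\Psi_t\le\frac{\beta^2}l\Big(\frac54e^{-t/(20\kappa)}+\frac{5\lambda V}{l\kappa}\Big).
\]
Summing~\eqref{eq:rec} over $R/2\le t<R$ gives $\E\Delta(\widehat w)\le\frac{16\kappa}R\Psi_{R/2}+\frac{2\lambda V\beta^2}{l^2\kappa}$, which proves this case.

For the stated $R$, we have $e^{-R/(40\kappa)}\le\bar\alpha^2$ and $V=O(\kappa\bar\alpha^2\Lambda_0)$. The bound $\Delta\le\beta^2/(2l)$ supplies the minimum with $1$, and it is $O(\beta^2V^2/l)$ when $16V>1$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:land}}\label{app:land}
\emph{Derivatives.} Consider the terms of the last two sums in~\eqref{eq:G} with $j(u)=j$. They involve only variables at heights at least $j-1$. Along a unit direction in $w$, these variables move at speed at most $2^{1-j}$. For $k=0,1,2$, the $k$th derivatives of $H_u$ and $C_u$ are therefore $O((q2^{-j})^k\|Z\|_*)$.

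The weights at height $j$ are products of factors $b_{j'}$ or $1-b_{j'}$ with $j'\ge j$, and different nodes have different patterns. Hence the absolute $k$th derivatives of $W_u$, summed over the nodes at height $j$, are $O(2^{-jk})$. The same holds for $W_u^+$ and $W_u^+b_j$, summed over the left nodes. The coefficients are $O(J2^j)$. Summing over $j$, the part of $G_Z$ that is linear in $Z$ has gradient and Hessian of norm $O(q^4\|Z\|_*)$. This proves item 1.

\emph{The unperturbed function.} Let $Z=U$, and write
\[
\phi_u=\tfrac12(1+\ip{v_u}{y_u})\in[0,1],\qquad\psi_u=\phi_u^p,\qquad K_u=\prod_{k\in\Sigma_u\setminus\{u\}}\psi_k .
\]
Then $C_u=K_u\psi_u$ and $H_u=C_{u-1}\phi_u$, with $C_0=1$. Call $u$ \emph{solved} if $\psi_u\ge1-\zeta$. A product of at most $J+1$ solved factors is at least $1/2$. We show that
\begin{equation}\label{eq:claim}
|\partial G_U|(w)\le\tau:=\zeta/(8p)\quad\Longrightarrow\quad w\in\mathcal T:=\{b_J=1,\ \psi_M\ge1-\zeta\}.
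\end{equation}

Define $S_u=H_u$ for a leaf. For a node $u$ at height $j$ with left child $k$ and right child $k'$, define
\[
S_u=2^jH_u+(2^{j-1}+B_{j-1}b_{j-1})C_k+(1-b_{j-1})S_k+b_{j-1}S_{k'} .
\]
Then $G_U=\sum_j2^jb_j-(2^J+B_Jb_J)C_M-(1-b_J)S_M$. By~\eqref{eq:stack}, $H_u$, $C_k$, $K_k$ and $K_{k'}$ are all at most $K_u$. Induction on the height therefore gives
\begin{equation}\label{eq:range}
0\le S_u\le(4j+1)2^jK_u .
\end{equation}

Assume the hypothesis of~\eqref{eq:claim}. Call a node $u$ at height $j$ \emph{active} if $W_u^+=1$. In that case all higher switches lie in $\{0,1\}$, and every other node that shares the register of $u$ has $W^+=0$. By~\eqref{eq:stack}, every term containing $\phi_k$ has the factor $W_k^+$. So $G_U$ depends on the register $y_u$ only through $\phi_u$. Put $Q_u=-\partial G_U/\partial\phi_u$, to which every term contributes a nonnegative amount. Moving $y_u$ toward $v_u$ is feasible and has length at most $2^{j+1}$ in $w$. Hence
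\begin{equation}\label{eq:move}
Q_u(1-\phi_u)\le2^{j+1}\tau .
\end{equation}
We draw two conclusions, using $1-\psi_u\le p(1-\phi_u)$.

(i) \emph{If $W_u=1$ and all of $\Sigma_{u-1}$ is solved, then $u$ is solved.} Indeed, the term $H_u$ gives $Q_u\ge2^{j-1}$, so $1-\psi_u\le4p\tau\le\zeta$.

(ii) \emph{If $u$ is an active left child and all of $\Sigma_u\setminus\{u\}$ is solved, then either $u$ is unsolved and $b_j=0$, or $u$ is solved and $b_j=1$.} The term $C_u$ gives $Q_u\ge2^{j-1}p\psi_u$. By~\eqref{eq:move}, $\psi_u(1-\psi_u)\le4\tau$, so either $\psi_u\le\zeta$ or $u$ is solved. Let $u'$ be the right sibling of $u$, with $S_{u'}=0$ at the root. Then
\[
\partial G_U/\partial b_j=2^j-B_jC_u+S_u-S_{u'},\qquad K_{u'}=C_u .
\]
If $\psi_u\le\zeta$, then by~\eqref{eq:range} this derivative is at least $2^j(1-(8j+7)\zeta)\ge2^{j-1}$. The slope bound forces $b_j=0$. If $u$ is solved, the derivative is at most $2^j-2^jK_u(5-(4j+6)\zeta)\le-2^j$, which forces $b_j=1$.

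Apply (ii) to the root. If the root is solved, then $w\in\mathcal T$. Otherwise $b_J=0$, and we descend the tree. At each height, apply (ii) to the left child of the current node. Move to that child if it is unsolved, and to its sibling if it is solved. Every visited node $u$ has $W_u=1$ and all of $\Sigma_u\setminus\{u\}$ solved, and every visited left child is unsolved.

By (i) and~\eqref{eq:stack}, the visited leaf is solved. A solved visited node must be a right child, so (i) and~\eqref{eq:stack} show that its parent is solved too. Thus the root is solved, a contradiction. This proves~\eqref{eq:claim}.

\emph{The PL inequality.} Take $\Gamma_0$ to be a large enough power of $q$, and let $\|Z-U\|_*\le1/\Gamma_0$. Then $\|\nabla G_Z-\nabla G_U\|\le\tau/2$, so $G_Z$ has slope at least $\tau/2$ outside $\mathcal T$. In particular, its minimizers lie in $\mathcal T$. The oscillation of $G_Z$ is $O(q^42^J)$, so the PL inequality holds wherever the slope is at least $\tau/2$.

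On $\mathcal T$, all terms with the factor $1-b_J$ vanish, and
\[
G_Z=\sum_j2^jb_j-(4J+7)2^Jc(y),
\]
where $y=y_M$ and $c=C_M$. If $b_j>0$ for some $j<J$, the slope is at least $1$. So suppose these switches are zero, and let $y^*$ be the root register of a minimizer.

Both $y$ and $y^*$ lie in the convex cap $\{\|y\|\le1,\ \psi_M\ge1-\zeta\}$. On this cap, $\ln\psi_M$ is concave and has gradient norm at least $p/2\ge4$. The difference $c-\psi_M$ and its first two derivatives are $O(p^2/\Gamma_0)$. Thus $1/2\le c\le2$ on the cap, and $\chi=\ln c$ satisfies $\|\nabla\chi\|\ge3$ and $\nabla^2\chi\preceq I$.

Write $\nabla\chi(y)=\lambda y+e$, where $\lambda y$ lies in the normal cone of the unit ball and $\|e\|$ is minimal. If $\|e\|\ge1$, then $\chi(y^*)-\chi(y)\le\ln4\le2\|e\|^2$. Otherwise $\|y\|=1$ and $\lambda\ge2$. Since $\ip y{y^*-y}\le-\|y^*-y\|^2/2$, we then have
\[
\chi(y^*)-\chi(y)\le\ip e{y^*-y}-\tfrac{\lambda-1}2\|y^*-y\|^2\le\|e\|^2/2 .
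\]
In both cases $c(y^*)-c(y)\le4\|e\|^2$. The excess of $G_Z$ is therefore at most $4(4J+7)2^J\|e\|^2$, while its slope is at least $(4J+7)\|e\|/2$. This proves the PL inequality on $\mathcal T$.

\emph{The gap.} If $\ip{v_M}{y_M}\le1/2$, then $\psi_M\le\zeta$, and~\eqref{eq:range} gives $G_U\ge-(4J+2)2^J$. At a point with $b_J=1$, $y_M=v_M$ and all other switches zero, $G_U=-(4J+6)2^J$. Replacing $U$ by $Z$ changes the difference of these two values by at most $(\tau/2)\cdot4\cdot2^J\le2^J$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:fisher}}\label{app:fisher}
Include each party's random seed in its input. At $x=0$ the inputs are independent. A message is a function of its sender's input and the earlier messages. By induction, the inputs remain independent given $\Pi_t$, and a message changes only the conditional law of its sender's input.

Let $\iota_{ij}$ indicate that $z_{ij}$ is informative. The likelihood ratio of the data of client $i$ is $\prod_{j:\iota_{ij}=1}\exp(\ip{x_i}{z_{ij}}-\|x_i\|^2/2)$. Let $\ell_{i,t}(x_i)$ be its conditional expectation given $\Pi_t$, under $x=0$. This gives the product formula. Differentiating,
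\[
s_{i,t}:=\nabla\ln\ell_{i,t}(x_i)=\E_x\Big[\sum_j\iota_{ij}\xi_{ij}\,\Big|\,\Pi_t\Big].
\]
Write $s=s_{i,t}$ and $\varsigma^2=\E\|s\|^2<\infty$, so that $\varsigma^2=\sum_j\E\ip{\iota_{ij}\xi_{ij}}s$.

Fix $j$. Let $P$ be the joint law of $(z_{ij},\Pi)$, and let $Q$ be the product of its marginals. The records are independent, so DP implies that $(P-e^\epsilon Q)_+$ and $(Q-e^\epsilon P)_+$ each have mass at most $\delta$. Also,
\[
|P-Q|\le(e^\epsilon-1)Q+(P-e^\epsilon Q)_++(Q-e^\epsilon P)_+ .
\]
Under $Q$, the variable $\ip{\iota_{ij}\xi_{ij}}s$ has mean zero and absolute mean at most $\omega\varsigma$. The last two measures are dominated by $P$ and $Q$, respectively. By H\"older's inequality and $\E\|\xi_{ij}\|^4\le3D'^2$, each contributes at most $(3\delta D'^2)^{1/4}\varsigma\le\omega\epsilon\varsigma$. Since $e^\epsilon-1\le2\epsilon$, we get $\varsigma^2\le4m\omega\epsilon\varsigma$. This proves item 1.

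For item 2, let $\bar\ell_{i,t}(h)=\E_\mu\ell_{i,t}(h+\mu)$, or $\bar\ell_{i,t}=\ell_{i,t}$ if there is no $\mu_i$. Given $v$, the density of $\Pi_t$ is $\prod_i\bar\ell_{i,t}(h_i(v))$. The scores
\[
\nabla\ln\bar\ell_{i,t}(h_i)=\E\Big[\sum_j\iota_{ij}\xi_{ij}\,\Big|\,\Pi_t,v\Big]
\]
are martingales starting at zero. By Jensen's inequality, their second moments are at most $\I$. Scores of different clients never move at the same time, so they are uncorrelated given $v$. The gradient of the log-density in $(v_u)_{u\in\mathcal S}$ therefore has second moment at most $N\Upsilon^2\I$. Apply (F3) to the conditional law of each $v_u$ given $(\Pi,v_{\ne u})$, and sum over $u\in\mathcal S$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:data}}\label{app:data}
The norm of a $k$-linear form on $\R^{n+1}$ is at most twice its maximum over a product of $1/(2k)$-nets of the sphere. Such a product can be chosen with at most $(1+4k)^{k(n+1)}$ points.

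Let $A_s$ have independent $\mathcal N(0,1/D)$ entries. For fixed $Y,Y'$, polarization and the chi-square tail bound show that the error in~\eqref{eq:jl} exceeds $\gamma/2$ with probability at most $4e^{-\Omega(D\gamma^2)}$. The error is a multilinear form of order at most $2q$, and $D\gamma^2\ge X^{1.9}\gg qn\ln q$. A union bound over the net shows that suitable maps $A_s$ exist.

By~\eqref{eq:jl}, $\|A_s^\top A_sU_s-U_s\|_*\le\gamma$, and $\|A_sY\|^2\le2$ for products $Y$ of unit vectors. The same net argument gives, for standard Gaussian $\xi\in\R^D$,
\begin{equation}\label{eq:gauss}
\|A_s^\top\xi\|_*=O(q\sqrt n)\quad\text{with probability at least }1-e^{-n}.
\end{equation}

For a record $z$ with blocks $z_s$, set $Z(z)=(\frac2aA_s^\top z_s)_s$. Define $g(w;z)=G_{Z(z)}(w)$ if $\|Z(z)\|_*\le C_1q$, where $C_1$ is a large constant. Otherwise, and for $z=\bot$, set $g=0$. Lemma~\ref{lem:land} bounds the derivatives of $g$. By~\eqref{eq:gauss} and~\eqref{eq:n}, with probability at least $0.99$ no informative record is truncated. In that case the average loss is $\hat\omega G_{\bar Z}$. Here $k$ is the number of informative records, $\hat\omega=k/(mN)$, and $\bar Z$ is the average of their tensors.

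Let $k_i$ be the number of informative records of client $i$, and put $k^{(s)}=\sum_{i\equiv s}k_i$ and $N'=\min\{N,\omega mN\}$. Given these counts,
\[
\bar Z_s=\frac{2k^{(s)}}kA_s^\top A_sU_s+\frac2aA_s^\top\bar\xi_s,
\]
where $\bar\xi_s$ is centered Gaussian with coordinate variance $\sum_i(k_i^2+k_i)/k^2$. We have $\E\sum_i(k_i^2+k_i)\le N(\omega^2m^2+2\omega m)$, and $k^{(s)}$ depends only on the parity of $s$. By Chebyshev's and Markov's inequalities, with probability at least $0.99$ both $\hat\omega/\omega$ and $2k^{(s)}/k$ are $1+O(N'^{-1/2})$, and the variance is $O(1/N')$.

Another use of~\eqref{eq:gauss} gives $\|\bar Z-U\|_*=O(q/\sqrt{N'}+\gamma)$, with overall probability at least $0.9$. This is at most $1/\Gamma_0$ once $N'\ge\Gamma$ for a large enough power $\Gamma$ of $\Lambda$. Lemma~\ref{lem:land} completes the proof.\hfill$\square$

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}
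For $1\le s\le M+1$, let $P_s$ be the law of the experiment in which the blocks of $h_i(v)$ beyond $s$ are set to zero. The true law is $P=P_{M+1}$. Under $P_s$, the directions $v_{>s}$ are independent of $(v_{\le s},\Pi)$. Let $\F_t$ be generated by $v$ and $\Pi_t$.

Let $r_{s,t}$ be the $P_s$-conditional density of $v_s$ given $(v_{<s},\Pi_t)$, relative to the uniform measure. Under $P_s$, the direction $v_s$ enters only the means of clients with $i\equiv s\pmod2$. By Lemma~\ref{lem:fisher}, $r_{s,t}$ changes only when one of those clients speaks. Define the stopping times
\[
\sigma_s=\min\{t:r_{s,t}(v_s)>e^{n/32}\},\qquad\bar\sigma_s=\min\{\sigma_s,t_*\},
\]
with $\min\emptyset=\infty$. Each $r_{s,t}$ integrates to one. So, for fixed $(v_{<s},\Pi)$,
\begin{equation}\label{eq:list}
\mathsf u\{v_s:\sigma_s<\infty\}\le\pi:=(t_*+1)e^{-n/32}.
\end{equation}

\emph{Step 1: block $s+1$ is invisible until $v_s$ has been partly disclosed.} We claim that, for $s\le M$ and $E\in\F_{\bar\sigma_s}$,
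\begin{equation}\label{eq:hyb}
P_{s+1}(E)\ge P_s(E)-\eta,\qquad\eta:=N\sqrt{n\I}\,(\sqrt\gamma+\pi).
\end{equation}
All expectations in this step are under $P_s$.

Consider a client with $i\equiv s+1$. Let $\mathsf p_{i,t}$ be the conditional law of $\mu_i$ given $\F_t$. Its density relative to $\mathsf g$ is proportional to $\ell_{i,t}(h_i+\mu)$, where $h_i$ contains only blocks up to $s-1$. Thus $\mathsf p_{i,t}$ is determined by $(v_{<s},\Pi_t)$. By convexity, $\mathsf K_t=\mathrm{KL}(\mathsf p_{i,t}\|\mathsf g)$ is a submartingale. By (F2) and Lemma~\ref{lem:fisher}, $2\E\mathsf K_{t_*}\le\I$.

Let $h=aA_{s+1}U_{s+1}$, placed in block $s+1$. On $\F_t$, the likelihood ratio $dP_{s+1}/dP_s$ equals $\prod_{i\equiv s+1}\lambda_{i,t}$, where
\[
\lambda_{i,t}=\int e^{\ip h\mu-\|h\|^2/2}\,\mathsf p_{i,t}(d\mu).
\]
Since $(1-\prod_i\lambda_i)_+\le\sum_i(1-\lambda_i)_+$, it suffices to prove $\E(1-\lambda_{i,\bar\sigma_s})_+\le\eta/N$.

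Let $t^\circ=\min\{\sigma_s-1,t_*\}$. The message at time $\sigma_s$ comes from a client of the other parity. Hence $\lambda_{i,t}$ and $\mathsf K_t$ take the same values at $t^\circ$ as at $\bar\sigma_s$. In particular, $2\E\mathsf K_{t^\circ}\le\I$.

Fix $t$ and condition on $(v_{<s},\Pi_t)$. Define a weight on the pairs $(v_s,v_{s+1})$ by
\[
\chi=r_{s,t}(v_s)\,P_s(t^\circ=t\mid\F_t)\,\mathbf 1\{\lambda_{i,t}<1\}.
\]
It satisfies $\chi\le e^{n/32}$. Its integral $|\chi|$ under the uniform measure is at most $P_s(t^\circ=t\mid v_{<s},\Pi_t)$. The function
\[
\Phi(\mu)=\int\chi\,e^{\ip h\mu-\|h\|^2/2}\,dv_s\,dv_{s+1}
\]
is convex. Couple $\mathsf g$ and $\mathsf p_{i,t}$ optimally, and use the tangent inequality for $\Phi$ at the Gaussian point. By (F2),
\begin{equation}\label{eq:transport}
\E\big[\mathbf 1\{t^\circ=t\}(1-\lambda_{i,t})_+\mid v_{<s},\Pi_t\big]=\E_{\mathsf g}\Phi-\E_{\mathsf p_{i,t}}\Phi\le\sqrt{2\mathsf K_t\,\E_{\mathsf g}\|\nabla\Phi\|^2}.
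\end{equation}
With primes denoting a second copy of $(v_s,v_{s+1})$,
\[
\E_{\mathsf g}\|\nabla\Phi\|^2=\iint\chi\chi'\,\ip h{h'}\,e^{\ip h{h'}}.
\]
The tensor $U_{s+1}$ contains the factor $\hat v_s^{\otimes p}$. If $\ip{v_s}{v_s'}\le1/2$, then~\eqref{eq:jl} gives $|\ip h{h'}|\le2a^2\gamma=n\gamma/32$. For the remaining pairs, $|\ip h{h'}|\le n/32$, and by (F3) their total weight is at most $e^{n/32-n/8}$. Therefore
\[
\E_{\mathsf g}\|\nabla\Phi\|^2\le n\gamma|\chi|^2+ne^{-n/16}.
\]
Insert this into~\eqref{eq:transport}, take expectations, and sum over $0\le t\le t_*$. The sum is at most $\sqrt{n\gamma}\,\E\sqrt{2\mathsf K_{t^\circ}}+\pi\sqrt{n\I}\le\eta/N$. This proves~\eqref{eq:hyb}.

\emph{Step 2: the directions are disclosed in order.} Let $\varepsilon_s$ be the total variation distance between $P_s$ and $P$ on $\F_{\bar\sigma_s}$, so that $\varepsilon_{M+1}=0$. For $E\in\F_{\bar\sigma_s}$, the event $E'=E\cap\{\bar\sigma_s\le\bar\sigma_{s+1}\}$ belongs to both $\F_{\bar\sigma_s}$ and $\F_{\bar\sigma_{s+1}}$. Under $P_s$, the direction $v_{s+1}$ is uniform and independent of $(v_{\le s},\Pi)$. So~\eqref{eq:list} gives $P_s(E\setminus E')\le\pi$. Hence
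\[
P(E)\ge P_{s+1}(E')-\varepsilon_{s+1}\ge P_s(E)-\pi-\eta-\varepsilon_{s+1}.
\]
It follows that $\varepsilon_s\le M(\pi+\eta)$. Now $M\le2\kappa$ and $\I\le16m^2$, and both $\sqrt\gamma$ and $\pi$ are at most $X^{-2}$. Thus $\varepsilon_s\le3/X\le0.01$.

\emph{Step 3: every leaf is disclosed.} Let $s$ be a leaf, so that $s<M$. The event $\{\sigma_s=\infty,\ \ip{v_M}y>1/2\}$ belongs to $\F_{\bar\sigma_s}$. By (F3), its $P_s$-probability is at most $e^{-n/8}$. By Step 2 and the hypothesis of the lemma, $P(\sigma_s<\infty)\ge1/3$. Then (F4), \eqref{eq:list} and~\eqref{eq:n} give, under $P$,
\[
I(v_s;\Pi,v_{\ne s})\ge I(v_s;\Pi,v_{<s})\ge\tfrac13\ln(1/\pi)-\ln2\ge n/200 .
\]

\emph{Step 4: privacy limits the total disclosure.} A leaf $u$ belongs to at most two sets $\Sigma_k$, namely its own and that of its right sibling. So $v_u$ occupies at most $2p+1\le q$ slots in all the tensors together. For a tangent variation $\dot v$ of the leaves, \eqref{eq:jl} and the Cauchy--Schwarz inequality give
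\[
\|A_s\dot U_s\|^2\le q\sum_{\text{slots of }U_s}\|\dot v_{\rm slot}\|^2 .
\]
Summing over $s$, we may take $\Upsilon=aq$ in Lemma~\ref{lem:fisher}. There are $2^J$ leaves, so
\[
2^Jn/200\le Na^2q^2\I/n=q^2\omega^2d/(4\alpha^2).
\]
Finally, $d\le4qn$ by~\eqref{eq:n}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{The convex term.} This part is the standard mean estimation argument, included so that it covers all our protocols. Let $\W$ be the ball of radius $\beta/(2l)$, and let
\[
f(w;z)=\frac l2\|w\|^2-\frac\beta{6\sqrt d}\ip zw\,\mathbf 1\{\|z\|\le3\sqrt d\},
\]
reading $\bot$ as $0$. Assumption~\ref{ass} holds for every dataset, with $\nu=0$. Draw the data as in Lemma~\ref{lem:fisher}, with $x_i=\sqrt d\,v$ for a uniform unit vector $v\in\R^d$ and with $\omega=\min\{1,\alpha/20\}$.

That lemma gives $I(v;\Pi)\le N\I\le d/25$. By (F3) and (F4), with probability at least $1/2$ we have $\ip{\widehat w}v\le\|\widehat w\|/2$. On this event, $\|\widehat w-\lambda v\|\ge\sqrt3\lambda/2$ for $\lambda=\omega\beta/(6l)$.

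The mean $\bar z$ of all records satisfies $\E\|\bar z-\omega\sqrt d\,v\|^2\le2d\omega/(mN)$, and $\omega mN$ exceeds a large constant. So with probability at least $0.9$, no record is truncated and the minimizer $w^*=\beta\bar z/(6l\sqrt d)$ is within $\lambda/4$ of $\lambda v$. Since $\Delta(w)=\frac l2\|w-w^*\|^2$, we obtain
\[
\E\Delta(\widehat w)=\Omega\big((\beta^2/l)\min\{1,\alpha^2\}\big).
\]

For arbitrary $L$, the output is still DP. Regard it as the only message of a single client holding all $Nm$ records. The same argument then applies with $\alpha^2/N$ in place of $\alpha^2$, which proves the last sentence of the theorem.

\emph{The non-convex term.} Enlarge $\Gamma=\Lambda^{O(1)}$ in Lemma~\ref{lem:data} so that $\Gamma>200q^3$ for every admissible $J$. Let
\[
\mathcal Q=\min\{1,\nu\alpha^2/l,\kappa^2\alpha^4\},
\]
so that $\mathcal R(\alpha^2)\le\min\{1,\alpha^2\}+\mathcal Q$. If $\mathcal Q<4\Gamma^{10}\alpha^2$, the convex instance already proves the theorem.

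Otherwise, set $\omega=\sqrt{\mathcal Q}/\Gamma^5\ge2\alpha$, and let $J$ be the least integer with $2^J\ge\Gamma\omega^2/\alpha^2$. Then
\[
2\le2^J\le\frac{2\Gamma\omega^2}{\alpha^2}\le\frac{2\nu}{\Gamma^9l}\le\kappa,\qquad\omega\epsilon\ge\frac1X,\qquad\omega mN\ge\sqrt{dN}\ge\Gamma .
\]
Thus Lemmas~\ref{lem:data} and~\ref{lem:info} apply. Define
\[
r=\frac{\omega\beta}{2\Gamma^22^Jl},\qquad\W=r\W_0,\qquad f(w;z)=\frac{\beta r}\Gamma\,g(w/r;z).
\]
Every $f(\cdot;z)$ is $\beta$-Lipschitz. Its smoothness constant is at most $\beta/r\le4\Gamma^3l\omega/\alpha^2\le4\rho/\Gamma^2\le\rho$.

On the event of Lemma~\ref{lem:data}, the Hessian of $F$ has norm at most $2\omega\beta/r=4\Gamma^22^Jl\le\nu$. Moreover, $F$ is PL with constant $\hat\omega\beta/(\Gamma^22^Jr)\ge l$. So the dataset satisfies Assumption~\ref{ass}.

Since $2^J\alpha^2>200q^3\omega^2$, Lemma~\ref{lem:info} shows that the root register of $\widehat w/r$ satisfies $\ip{v_M}{y_M}\le1/2$ with probability at least $1/2$. With probability at least $0.4$, therefore, the dataset satisfies Assumption~\ref{ass} and
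\[
\Delta(\widehat w)\ge\frac\omega2\cdot\frac{\beta r}\Gamma\cdot2^J=\frac{\beta^2\mathcal Q}{4\Gamma^{13}l}.
\]
By averaging, some fixed dataset satisfying Assumption~\ref{ass} has this excess loss with probability at least $0.4$. In the present case $\mathcal Q\ge\mathcal R(\alpha^2)/2$, so taking $C$ large completes the proof.\hfill$\square$

\end{document}
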